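# The Random Code Capacity of the Arbitrarily Varying Channel with Causal Side Information under Input and State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite-alphabet arbitrarily varying channel with causal state information at the encoder, under one input constraint and one state constraint. Both budgets are positive, and each party has a letter of zero cost. Pereg and Steinberg gave lower and upper bounds on the random code capacity of this channel. We determine the capacity. It is a Legendre transform of the biconvex envelope of a single-letter Lagrangian, and it can be approximated by linear programs with an explicit error bound. We characterize the channels for which the earlier upper bound is tight at all budgets, and give a channel for which neither bound is tight.

We then show that the envelope cannot be replaced by a conventional expression. With at least four inputs, three states and five outputs, no single-letter or finite-letter formula with bounded auxiliary alphabets gives the random code capacity of all channels.

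# Introduction

The arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian [1] models communication against a jammer who chooses the sequence of channel states. Its random code capacity is the largest reliable rate when the encoder and the decoder share randomness that is hidden from the jammer. Without side information (SI), this capacity was found in [1], and Csiszár and Narayan [2] found it under input and state constraints.

For an encoder that learns the states causally, as in Shannon's model [3], the unconstrained capacity appears in [4, Problem 12.18]. Ahlswede [5] treated non-causal SI. Pereg and Steinberg [6] combined causal SI with constraints. They proved lower and upper bounds on the random code capacity, which meet when the input is unconstrained. The journal version [7] determines the constrained random code capacity for non-causal SI, and again gives bounds for causal SI. We know of no later work that closes this gap. The causal adversarial channel of Zhang et al. [8] is a different model, in which the jammer observes the input.

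The difficulty is that the encoder must spend its budget before it knows how the jammer will spend the rest of its own. Similar obstacles are familiar in online learning with constraints [9, 10].

In this work, we determine the random code capacity for finite alphabets and positive budgets, under the assumption of [6] that zero-cost letters exist. The upper bound of [6] can be written as $\inf_{\mu\ge0}[F(\mu,\Lambda)+\mu\Omega]$, where $\Omega$ and $\Lambda$ are the input and state budgets and $F$ is a single-letter Lagrangian. The capacity is obtained by replacing $F$ with its largest minorant that is convex in each argument separately. We also show that no finite-letter formula with bounded auxiliary alphabets gives this capacity in general.

The proofs use several ideas from elsewhere. For achievability, the encoder tracks a simulated play by the rule of Bernstein and Shimkin [12]. That rule is a form of Blackwell approachability [11], and it parallels the extremal shift method of Krasovskii and Subbotin [13]; see also Vieille [14]. In the converse, the Lagrange multiplier evolves as a martingale, as beliefs do in games with incomplete information [15, 16]. Biconvexity was studied by Aumann and Hart [15]. Ma and Ishwar [17] used separately concave envelopes in interactive source coding, and the staircase argument in our second example follows the idea of their treatment of the AND function.

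Chapter 1 contains the capacity theorem and its consequences. Chapter 2 concerns finite-letter formulas. Proofs are in the appendices. Only random codes are studied, so for deterministic codes our formula is claimed only as an upper bound.

# Chapter 1. The Random Code Capacity

## 1.1 Definitions and Previous Results

### 1.1.1 Notation

All alphabets are finite, and $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$. We write $x^i=(x_1,\dots,x_i)$ and $[1:k]=\{1,\dots,k\}$. The positive part $a^+=\max(a,0)$ is applied to vectors componentwise. Logarithms have base 2, and $h$ is the binary entropy function.

### 1.1.2 Channel Description

An AVC is given by a stochastic matrix $W(y|x,s)$ with input, state and output alphabets $\mathcal X,\mathcal S,\mathcal Y$. Given $x^n$ and $s^n$, the output has distribution $\prod_i W(y_i|x_i,s_i)$. The jammer selects $s^n$ without knowing the message or the common randomness.

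### 1.1.3 Coding

A $(2^{nR},n)$ code with causal SI has encoding maps $f_i:[1:2^{nR}]\times\mathcal S^i\to\mathcal X$, for $i\in[1:n]$, and a decoder $g:\mathcal Y^n\to[1:2^{nR}]$. The $i$th input is $f_i(m,s^i)$. A *random code* is a family of such codes indexed by a random variable $\Gamma$, known to both terminals. The message $M$ is uniform and independent of $\Gamma$.

### 1.1.4 Capacity under Constraints

Let $\phi:\mathcal X\to[0,\infty)$ and $l:\mathcal S\to[0,\infty)$ be cost functions with maxima $\phi_{\max}$ and $l_{\max}$. As in [6], we assume throughout that $\phi(x_0)=l(s_0)=0$ for some letters $x_0,s_0$.

Fix $\Omega,\Lambda>0$. A state sequence is *admissible* if $\sum_i l(s_i)\le n\Lambda$. The input constraint is $\sum_i\phi(X_i)\le n\Omega$, required for every admissible $s^n$. It has three forms, in decreasing order of strength:

- *strict*: for every message and every value of $\Gamma$;
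- *per message*: for every message, in expectation over $\Gamma$;
- *average*: in expectation over $M$ and $\Gamma$.

The last two are the forms used in [6].

A rate $R$ is achievable if, for every $\varepsilon>0$ and all large $n$, some $(2^{nR},n)$ random code meets the input constraint and has error probability at most $\varepsilon$ for every admissible $s^n$. The random code capacity $\mathbb C^\star_{\Omega,\Lambda}$ is the supremum of achievable rates. We will see that it is the same for all three forms.

### 1.1.5 Known Bounds

Let $\mathcal U$ be the set of all Shannon strategies $u:\mathcal S\to\mathcal X$. For independent $U\sim p$ and $S\sim q$, with $X=U(S)$, put
$$
I(p,q)=I(U;Y),\qquad c(p,q)=\mathbb E\,\phi(X),\qquad l(q)=\mathbb E\, l(S).
$$
The function $I$ is continuous, concave in $p$ and convex in $q$, with values between $0$ and $L=\log|\mathcal Y|$. The function $c$ is bilinear. Define
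$$
\mathsf R_{\rm low}(\Omega,\Lambda)=\min_{q:\,l(q)\le\Lambda}\ \max_{\substack{p:\ c(p,q')\le\Omega\\ \text{whenever } l(q')\le\Lambda}} I(p,q),
\qquad
\mathsf R_{\rm up}(\Omega,\Lambda)=\min_{q:\,l(q)\le\Lambda}\ \max_{p:\,c(p,q)\le\Omega} I(p,q).
$$
In [6] these are written with an arbitrary auxiliary variable and a map $\xi(u,s)$. Replacing $u$ by $\xi(u,\cdot)$ gives the form above.

**Theorem 1** [6, Theorem 10]. *Under the per message input constraint,*
$$
\mathsf R_{\rm low}(\Omega,\Lambda)\le\mathbb C^\star_{\Omega,\Lambda}\le\mathsf R_{\rm up}(\Omega,\Lambda).
$$
*The bounds coincide for $\Omega=\phi_{\max}$.*

## 1.2 Results

### 1.2.1 The Capacity Formula

For $\mu,\lambda\ge0$, define
$$
G(q,\mu)=\max_{p\in\mathcal P(\mathcal U)}\big[I(p,q)-\mu\, c(p,q)\big],\qquad
F(\mu,\lambda)=\min_{q:\,l(q)\le\lambda}G(q,\mu). \tag{1}
$$
Lagrange duality for each fixed $q$ gives
$$
\mathsf R_{\rm up}(\Omega,\Lambda)=\inf_{\mu\ge0}\big[F(\mu,\Lambda)+\mu\Omega\big]. \tag{2}
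$$

**Definition 1.** A function on $[0,\infty)^2$ is *biconvex* if it is convex in each argument when the other is fixed. The *biconvex envelope* $\widehat F$ is the pointwise supremum of all biconvex functions $w\le F$. It is itself biconvex. For $\omega,\lambda\ge0$, let
$$
\mathsf C(\omega,\lambda)=\inf_{\mu\ge0}\big[\widehat F(\mu,\lambda)+\mu\omega\big]. \tag{3}
$$

We begin with the lemma that drives the coding scheme. In it, $q_j$ plays the role of the state type in the $j$th of $k$ blocks. Let $\kappa=(L^2+\phi_{\max}^2+l_{\max}^2)^{1/2}$.

**Lemma 2.** *For all $\Omega,\Lambda>0$ and $k\ge1$, there are maps $\pi_j:\mathcal P(\mathcal S)^{j-1}\to\mathcal P(\mathcal U)$, $j\in[1:k]$, with the following property. If $\sum_j l(q_j)\le k\Lambda$, then the distributions $p_j=\pi_j(q_1,\dots,q_{j-1})$ satisfy*
$$
\frac1k\sum_{j=1}^k I(p_j,q_j)\ge \mathsf C\Big(\Omega,\Lambda+\frac{\kappa}{\sqrt k}\Big)-\frac{\kappa}{\sqrt k},
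\qquad
\frac1k\sum_{j=1}^k c(p_j,q_j)\le\Omega+\frac{\kappa}{\sqrt k}.
$$

Lemma 2 is proved in Appendix A.2. Our main result follows.

**Theorem 3.** *For every AVC with causal SI as in Section 1.1, all $\Omega,\Lambda>0$, and each of the three forms of the input constraint,*
$$
\mathbb C^\star_{\Omega,\Lambda}=\mathsf C(\Omega,\Lambda).
$$

The proof is in Appendix A.3. Each convexity in Definition 1 corresponds to a move of the jammer. Convexity in $\lambda$ comes from sharing time between two attacks. Convexity in $\mu$ comes from a random choice between two continuations, in one of which the encoder's remaining budget is worth more than in the other.

### 1.2.2 Computation and Special Cases

For a positive integer $N$, consider the grid of points $(i/N,j/N)$ with integers $0\le i\le N^2$ and $0\le j\le\lceil Nl_{\max}\rceil$. Consider the functions $w$ on this grid that satisfy $0\le w\le F$, have nonnegative second differences along rows and columns, and are nonincreasing in $j$. This family is closed under pointwise suprema. Its largest member $w_N$ therefore solves the linear program of maximizing the sum of all values.

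Extend $w_N$ by bilinear interpolation, and keep it constant in $\lambda$ beyond the grid. Put
$$
\mathsf C_N=\min_{0\le\mu\le N}\big[w_N(\mu,\Lambda)+\mu\Omega\big].
$$

**Corollary 4.** *If $\Omega,\Lambda>0$ and $N\ge\max(L/\Omega,1/\Lambda)$, then*
$$
0\le \mathsf C_N-\mathbb C^\star_{\Omega,\Lambda}\le\frac1N\Big(\phi_{\max}+\frac L\Lambda+\frac{L^2}{\Omega}\Big).
$$

For the next statement, let $K_s(\omega)$ be the capacity of the channel $W(\cdot|\cdot,s)$ under input constraint $\omega$. For $j=0,1$, let $\underline K_j(\omega)=\min_{s:\,l(s)\le j}K_s(\omega)$.

**Corollary 5.**

1. *If the jammer is unconstrained, that is, $\Lambda\ge l_{\max}$, then $\mathbb C^\star_{\Omega,\Lambda}=\mathsf R_{\rm up}(\Omega,\Lambda)$ for every $\Omega>0$.*

2. *The equality $\mathbb C^\star_{\Omega,\Lambda}=\mathsf R_{\rm up}(\Omega,\Lambda)$ holds for all $\Omega,\Lambda>0$ if and only if, for every $\mu>0$, the function*
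$$
\check F(\mu,\lambda)=\sup_{\omega>0}\big[\mathsf R_{\rm up}(\omega,\lambda)-\mu\omega\big]
$$
*is convex in $\lambda\in(0,\infty)$.*

3. *Suppose that the output determines the state and that $l$ takes values in $\{0,1\}$. For $\Omega>0$ and $0<\Lambda<1$,*
$$
\mathbb C^\star_{\Omega,\Lambda}=\max_{\substack{\omega_0,\omega_1\ge0\\ (1-\Lambda)\omega_0+\Lambda\omega_1\le\Omega}}\big[(1-\Lambda)\underline K_0(\omega_0)+\Lambda\underline K_1(\omega_1)\big].
$$

The corollaries are proved in Appendices A.4 and A.5.

## 1.3 Example

Both inequalities in Theorem 1 can be strict at once.

**Example 1.** Let $X=(A,B)\in\{0,1\}\times\mathbb Z_4$, with cost $\phi(a,b)=a$. Let $\mathcal S=\{0,1,2\}$, with $l(0)=0$ and $l(1)=l(2)=1$. The output is
$$
Y=(S,\ B+Z \bmod 4).
$$
Given $(X,S)$, the noise $Z$ is uniform on the subgroup of $\mathbb Z_4$ of order $2^{2-r(A,S)}$, where
$$
r(a,0)=1+a,\qquad r(a,1)=1,\qquad r(a,2)=2a.
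$$
Appendix A.6 shows that, for $\Omega=5/8$ and $\Lambda=1/2$,
$$
\mathsf R_{\rm low}=\frac{21}{16},\qquad \mathbb C^\star_{\Omega,\Lambda}=\frac{22}{16},\qquad \mathsf R_{\rm up}=\frac{24}{16}.
$$
To see why the upper bound is not attained, suppose the jammer uses state 0 in the first half of the transmission. In the second half it may use state 1, where input budget is worthless, or state 2, where it is worth twice as much as before. The encoder has to decide how much to save without knowing which will occur.

# Chapter 2. Finite-Letter Formulas

## 2.1 Definitions and Previous Results

Fix the three alphabets. The data $(W,\phi,l,\Omega,\Lambda)$ then form a finite list of real numbers.

**Definition 2.** A real function is *definable* if its graph is described by a finite formula built from real variables and constants, addition, multiplication, the exponential function, comparisons, Boolean connectives, and quantifiers over real variables. The capacity has a *finite-letter formula* on the given alphabets if it is a definable function of $(W,\phi,l,\Omega,\Lambda)$.

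This is first-order definability, with parameters, in the real exponential field. Logarithms and entropies of finite distributions are definable. Compositions, unique solutions of equations, suprema, infima and limits in a real parameter preserve definability, since each can be expressed with quantifiers.

Definition 2 thus covers every finite nesting of maxima and minima of information quantities, provided that the number of channel uses and the auxiliary alphabets are bounded in terms of $|\mathcal X|,|\mathcal S|,|\mathcal Y|$. In particular, it covers $\mathsf R_{\rm low}$ and $\mathsf R_{\rm up}$. It does not allow integration or auxiliary alphabets of unbounded size.

Finite-letter formulas of certain kinds have been excluded for channels with memory by Agarwal [18] and by Boche, Schaefer and Poor [19]. Definability has been applied to a MIMO capacity in [20]. We need one result from model theory.

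**Theorem 6** (Bianconi [21]). *No restriction of the sine function to a nonempty open interval is definable.*

## 2.2 Results

**Theorem 7.** *If $|\mathcal X|\ge4$, $|\mathcal S|\ge3$ and $|\mathcal Y|\ge5$, then the random code capacity of the AVC with causal SI, under input and state constraints, has no finite-letter formula on these alphabets.*

The proof, in Appendix B.2, shows that no one formula covers even the one-parameter family of channels below. The obstruction is analytic rather than algorithmic: Corollary 4 approximates the capacity to any prescribed accuracy.

## 2.3 Example

**Example 2.** Fix $0<\beta<1$. Let $X=(A,B)\in\{0,1\}^2$, with $\phi(a,b)=a$, and let $\mathcal Y=\{0,1,\mathrm e,0',1'\}$. There are three states.

| State $s$ | Cost $l(s)$ | Output |
|---|---|---|
| 0 | 0 | $A$ with probability $\beta$, and $\mathrm e$ otherwise |
| 1 | 0 | the primed copy of $B$ |
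| 2 | 1/2 | uniform on $\{0',1'\}$ |

For $0\le t\le\frac12$, put
$$
\lambda_t=1-2^{\beta h(t)-1},\qquad D_\beta(t)=\int_0^t\frac{dr}{\lambda_r}.
$$
Let $0<t<\frac12$ and $0<\Lambda\le\lambda_t$. Then
$$
\mathbb C^\star_{\Omega,\Lambda}=\beta h(t)+\Lambda\log\frac{\lambda_t}{1-\lambda_t}
\qquad\text{at}\qquad \Omega=t-\Lambda D_\beta(t). \tag{4}
$$
Here $\Omega=\int_0^t(1-\Lambda/\lambda_r)\,dr$ is positive, because $\lambda_r$ is strictly decreasing. Formula (4) is derived in Appendix B.1.

# Appendix A. The Random Code Capacity: Proofs

## A.1 Preliminaries

The constant strategy $x_0$ shows that $G\ge0$. Hence $0\le\widehat F\le F\le L$. By (1), $G$ is convex in $q$. Also, $F$ is nonincreasing in both arguments, $\phi_{\max}$-Lipschitz in $\mu$, and constant in $\lambda$ for $\lambda\ge l_{\max}$.

A bounded convex function on $[0,\infty)$ is nonincreasing, so $\widehat F$ is nonincreasing in both arguments. Convexity on $[0,\lambda]$ gives
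$$
0\le\widehat F(\mu,\lambda')-\widehat F(\mu,\lambda)\le L\,\frac{\lambda-\lambda'}{\lambda},\qquad 0\le\lambda'<\lambda. \tag{5}
$$
Since $\widehat F\ge0$, we also have $(\omega'/\omega)\,\mathsf C(\omega,\lambda)\le\mathsf C(\omega',\lambda)\le\mathsf C(\omega,\lambda)$ for $0\le\omega'<\omega$. Thus $\mathsf C$ is nondecreasing in $\omega$, nonincreasing in $\lambda$, and continuous on $(0,\infty)^2$.

We use the minimax theorem in the following form [22]. Let $\mathcal A$ be a compact convex subset of a Euclidean space, and let $\mathcal B$ be convex. If $f:\mathcal A\times\mathcal B\to\mathbb R$ is continuous and concave in its first argument, and convex in its second, then $\max_{\mathcal A}\inf_{\mathcal B}f=\inf_{\mathcal B}\max_{\mathcal A}f$.

## A.2 Proof of Lemma 2

We first treat a jammer who announces each move in advance, and then remove this advantage.

**Step 1: One announced move.** For $\omega,\lambda\ge0$, let $J_0(\omega,\lambda)=0$, and for integers $t\ge1$ let
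$$
J_t(\omega,\lambda)=t\,\mathsf C(\omega/t,\lambda/t)=\inf_{\mu\ge0}\big[t\widehat F(\mu,\lambda/t)+\mu\omega\big].
$$
We claim that if $t\ge1$, $\omega\ge0$ and $l(q)\le\lambda$, then some $p$ satisfies
$$
c(p,q)\le\omega,\qquad I(p,q)+J_{t-1}\big(\omega-c(p,q),\,\lambda-l(q)\big)\ge J_t(\omega,\lambda). \tag{6}
$$

Put $a(\mu)=(t-1)\widehat F\big(\mu,\frac{\lambda-l(q)}{t-1}\big)$ if $t\ge2$, and $a=0$ if $t=1$. This function is bounded and convex, and
$$
G(q,\mu)+a(\mu)\ge t\widehat F(\mu,\lambda/t).
$$
For $t\ge2$, this follows from $G(q,\mu)\ge\widehat F(\mu,l(q))$ and convexity of $\widehat F$ in its second argument. For $t=1$, it follows from $G(q,\mu)\ge F(\mu,\lambda)$.

The minimax theorem now yields
$$
\max_p\inf_{\mu\ge0}\big[I(p,q)+\mu(\omega-c(p,q))+a(\mu)\big]
=\inf_{\mu\ge0}\big[G(q,\mu)+a(\mu)+\mu\omega\big]\ge J_t(\omega,\lambda).
$$
For a maximizing $p$, the inner infimum is finite. As $a$ is bounded, this forces $c(p,q)\le\omega$. The inner infimum then equals $I(p,q)+J_{t-1}(\omega-c(p,q),\lambda-l(q))$, which proves (6).

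**Step 2: Tracking a simulated play.** We use a one-sided version of the rule in [12]. Let
$$
z(p,q)=\big(I(p,q),\,-c(p,q),\,l(q)\big)\in\mathbb R^3.
$$
Any two values of $z$ are within Euclidean distance $\kappa$. Alongside the actual pairs $(p_j,q_j)$, we construct simulated pairs $(\tilde p_j,\tilde q_j)$. Define
$$
\Delta_j=\sum_{i\le j}\big[z(\tilde p_i,\tilde q_i)-z(p_i,q_i)\big],
$$
$$
\omega_j=k\Omega-\sum_{i\le j}c(\tilde p_i,\tilde q_i),\qquad
\lambda_j=k\Lambda+\kappa\sqrt k-\sum_{i\le j}l(\tilde q_i).
$$

At stage $j$, put $d=\Delta_{j-1}^+$. Since $d\ge0$, the function $\langle d,z(p,q)\rangle$ is concave in $p$ and convex in $q$. Choose a saddle point $(p_j,\tilde q_j)$, so that
$$
\langle d,z(p,\tilde q_j)\rangle\le\langle d,z(p_j,q)\rangle\qquad\text{for all }p,q. \tag{7}
$$
If $\omega_{j-1}\ge0$ and $l(\tilde q_j)\le\lambda_{j-1}$, choose $\tilde p_j$ by (6), with $(t,\omega,\lambda,q)=(k-j+1,\omega_{j-1},\lambda_{j-1},\tilde q_j)$. Otherwise, choose it arbitrarily. These choices depend only on $q_1,\dots,q_{j-1}$, and they define $\pi_j$.

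Let $e=z(\tilde p_j,\tilde q_j)-z(p_j,q_j)$. Then $\Delta_j\le d+e$ componentwise, and $\langle d,e\rangle\le0$ by (7). Hence
$$
\|\Delta_j^+\|^2\le\|d+e\|^2\le\|\Delta_{j-1}^+\|^2+\kappa^2.
$$
So, for every $j\le k$, each component of $\Delta_j$ is at most $\kappa\sqrt k$.

Now assume $\sum_j l(q_j)\le k\Lambda$. The third component of $\Delta_j$ shows that $\lambda_j\ge0$ for all $j$. By induction, (6) is used at every stage and $\omega_j\ge0$. Summing (6) gives
$$
\sum_j I(\tilde p_j,\tilde q_j)\ge J_k(\omega_0,\lambda_0)=k\,\mathsf C\big(\Omega,\Lambda+\kappa/\sqrt k\big),\qquad \sum_j c(\tilde p_j,\tilde q_j)\le k\Omega.
$$
The bounds on the first two components of $\Delta_k$ complete the proof. ∎

## A.3 Proof of Theorem 3

It is enough to prove achievability under the strict constraint and the converse under the average constraint.

### Achievability

Let $0<R<\mathsf C(\Omega,\Lambda)$. By continuity, choose $0<\delta<\Omega/2$ such that
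$$
R+4\delta\le\mathsf C(\Omega-2\delta,\Lambda+2\delta).
$$
Fix $k$ with $\kappa/\sqrt k\le\delta$, and take the maps $\pi_j$ of Lemma 2 for the budgets $(\Omega-2\delta,\Lambda+\delta)$. Divide time into $k$ blocks of length $b=\lfloor n/k\rfloor$, and send $x_0$ in the remaining positions. Below, a type means the empirical distribution of a sequence in $\mathcal S^b$.

*Codebook Generation.* For each message $m$, block $j$ and sequence of types $(q_1,\dots,q_{j-1})$, draw a word in $\mathcal U^b$ with i.i.d. letters of law $\pi_j(q_1,\dots,q_{j-1})$. All words are independent, and together they form the common randomness. A tuple of types $\mathbf q=(q_1,\dots,q_k)$ selects one word per block for each message. Denote their concatenation by $U^{kb}(m,\mathbf q)$.

*Encoding.* At the start of block $j$, the encoder knows the state types of the earlier blocks and selects the corresponding word. At time $i$ it sends $U_i(s_i)$, unless this would raise its total cost above $n\Omega$, in which case it sends $x_0$. The encoder is causal and meets the strict constraint.

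*Decoding.* For each tuple $\mathbf q$, let $p_j=\pi_j(q_1,\dots,q_{j-1})$, and put
$$
V_j(y|u)=\sum_s q_j(s)W(y|u(s),s),\qquad P_j(y)=\sum_u p_j(u)V_j(y|u),
$$
$$
\rho(m,\mathbf q)=\prod_{j=1}^k\ \prod_{i\in\text{block }j}\frac{V_j(y_i|U_i(m,\mathbf q))}{P_j(y_i)}.
$$
A factor with zero denominator is taken to be zero. The decoder outputs the unique $m$ with $\max_{\mathbf q}\rho(m,\mathbf q)\ge2^{n(R+\delta)}$. If there is no such unique message, it outputs an arbitrary one.

*Analysis of Probability of Error.* Fix a message $m$ and an admissible $s^n$, and let $\mathbf q$ be its tuple of block types. For large $n$, we have $\sum_j l(q_j)\le n\Lambda/b\le k(\Lambda+\delta)$. Lemma 2 then gives, for large $n$,
$$
b\sum_j I(p_j,q_j)\ge n(R+2\delta),\qquad b\sum_j c(p_j,q_j)\le n(\Omega-\delta). \tag{8}
$$

Consider first the encoder that never substitutes $x_0$. Since $s^n$ is fixed, the pairs $(U_i,Y_i)$ are independent. The total cost is a sum of bounded independent terms with mean $b\sum_jc(p_j,q_j)$. By (8) and Chebyshev's inequality, it exceeds $n\Omega$ with probability $O(1/n)$. The substitution therefore changes the error probability by $O(1/n)$, and we may disregard it.

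Next, $\log\rho(m,\mathbf q)$ is a sum of independent terms. Averaged over the positions of block $j$, the law of $(U_i,Y_i)$ is exactly $p_j(u)V_j(y|u)$. Thus the sum has mean $b\sum_jI(p_j,q_j)$. Under this averaged law,
$$
\mathbb E\log^2\frac{V_j(Y|U)}{P_j(Y)}\le2\,\mathbb E\log^2V_j(Y|U)+2\,\mathbb E\log^2P_j(Y)\le4|\mathcal Y|\max_{0<x\le1}x\log^2x.
$$
The variance of the sum is therefore $O(n)$. By (8), the true message misses the threshold with probability $O(1/n)$.

For $m'\ne m$ and any tuple $\mathbf q'$, the word $U^{kb}(m',\mathbf q')$ is independent of $Y^n$. Hence $\mathbb E[\rho(m',\mathbf q')\mid Y^n]\le1$. By Markov's inequality and the union bound, some wrong message reaches the threshold with probability at most
$$
2^{nR}(b+1)^{k|\mathcal S|}\,2^{-n(R+\delta)}.
$$
All three bounds tend to zero uniformly in $m$ and in admissible $s^n$. ∎

### Converse

**Step 1: Independent states.** Take a $(2^{nR},n)$ random code that meets the average input constraint and has error probability at most $\varepsilon$ for every admissible state sequence. Fix $0<\delta<\Lambda$.

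A *schedule* is a sequence $q_1,\dots,q_n\in\mathcal P(\mathcal S)$ with $\sum_il(q_i)\le n(\Lambda-\delta)$. Given a schedule, draw $S_i\sim q_i$ independently of each other and of $(M,\Gamma)$. By Chebyshev's inequality, $S^n$ is inadmissible with probability at most $\varepsilon_n=l_{\max}^2/(n\delta^2)$.

Let $U_i=f_{\Gamma,i}(M,S^{i-1},\cdot)\in\mathcal U$, and let $p_i$ be its law. For the given code, *$p_i$ depends only on $q_1,\dots,q_{i-1}$*. The state $S_i$ is independent of $(M,\Gamma,S^{i-1},Y^{i-1})$. Hence $(M,\Gamma,Y^{i-1})-U_i-Y_i$ is a Markov chain, and
$$
I(M;Y^n|\Gamma)\le\sum_iI(M,\Gamma,Y^{i-1};Y_i)\le\sum_iI(p_i,q_i).
$$
Fano's inequality and the input constraint show that every schedule satisfies
$$
\frac1n\sum_iI(p_i,q_i)\ge R_n,\qquad \frac1n\sum_ic(p_i,q_i)\le\Omega_n, \tag{9}
$$
where $R_n=(1-\varepsilon-\varepsilon_n)R-1/n$ and $\Omega_n=\Omega+\varepsilon_n\phi_{\max}$.

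**Step 2: Jamming plans.** Fix $\eta>0$ and a point $\mu$ of the grid $\{0,\eta,2\eta,\dots\}$. Let $Z_0=\mu,Z_1,\dots$ be the symmetric random walk with steps $\pm\eta$, absorbed at zero. It is a nonnegative martingale.

A *plan* for $(\mu,\lambda)$ consists of a finite depth $T$ and pairs $(\tau_t,\bar q_t)\in[0,1]\times\mathcal P(\mathcal S)$, for $0\le t\le T$. Each pair is a function of $(Z_0,\dots,Z_t)$, and on every path we require
$$
\sum_t\tau_t=1,\qquad\sum_t\tau_t\,l(\bar q_t)\le\lambda.
$$
The *value* of the plan is $\mathbb E\sum_t\tau_tG(\bar q_t,Z_t)$. The depth can always be increased by adding zero weights. Let $v(\mu,\lambda)\ge0$ be the infimum of the values of all plans. It has three properties.

(a) $v\le F$. This follows by taking plans of depth zero.

(b) For $\mu\ge\eta$, we have $2v(\mu,\lambda)\le v(\mu-\eta,\lambda)+v(\mu+\eta,\lambda)$. Indeed, we may set $\tau_0=0$ and then follow a plan for $(Z_1,\lambda)$.

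(c) $v(\mu,\cdot)$ is convex. To see this, take plans for $(\mu,\lambda')$ and $(\mu,\lambda'')$ of equal depth, and run them on the *same* walk. For $0<\theta<1$, define
$$
\tau_t=\theta\tau_t'+(1-\theta)\tau_t'',\qquad \tau_t\bar q_t=\theta\tau_t'\bar q_t'+(1-\theta)\tau_t''\bar q_t'',
$$
with $\bar q_t$ arbitrary when $\tau_t=0$. This is a plan for $(\mu,\theta\lambda'+(1-\theta)\lambda'')$. Since $G$ is convex in $q$, its value is at most the corresponding average of the two values.

Interpolate $v$ linearly in $\mu$ between grid points. By (b) and (c), the result is biconvex on $[0,\infty)^2$. By (a) and the Lipschitz property of $F$, it is at most $F+\eta\phi_{\max}$. The definition of the envelope gives
$$
v(\mu,\lambda)\le\widehat F(\mu,\lambda)+\eta\phi_{\max}. \tag{10}
$$

**Step 3: Applying a plan to the code.** Fix a plan for $(\mu,\Lambda-\delta)$. Each path of the walk defines a schedule. In phase $t=0,\dots,T$, use $\bar q_t$ for $\lfloor n\tau_t\rfloor$ consecutive positions. Use the state $s_0$ in the remaining positions, of which there are at most $T+1$.

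Since $Z_T\ge0$, (9) gives on every path
$$
R_n\le Z_T\Omega_n+\frac1n\sum_i\big[I(p_i,q_i)-Z_T\,c(p_i,q_i)\big]. \tag{11}
$$
Let $A_t$ and $B_t$ be the sums of $I(p_i,q_i)$ and $c(p_i,q_i)$, respectively, over phase $t$. By Step 1, both are functions of $(Z_0,\dots,Z_t)$. The martingale property therefore gives $\mathbb E[Z_TB_t]=\mathbb E[Z_tB_t]$. Moreover,
$$
A_t-Z_tB_t\le\lfloor n\tau_t\rfloor\, G(\bar q_t,Z_t)\le n\tau_t\,G(\bar q_t,Z_t).
$$
Taking expectations in (11), we obtain
$$
R_n\le\mu\Omega_n+\mathbb E\sum_t\tau_tG(\bar q_t,Z_t)+\frac{(T+1)L}{n}.
$$

If $R$ is achievable, let $n\to\infty$ and $\varepsilon\to0$, and then take the infimum over plans. By (10),
$$
R\le\widehat F(\mu,\Lambda-\delta)+\mu\Omega+\eta\phi_{\max}.
$$
Every $\mu\ge0$ lies on grids of arbitrarily small spacing $\eta$. Thus $R\le\mathsf C(\Omega,\Lambda-\delta)$, and letting $\delta\to0$ finishes the proof. ∎

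## A.4 Proof of Corollary 4

The restriction of $\widehat F$ to the grid is feasible for the linear program, so $\widehat F\le w_N$ on the grid. A biconvex function lies below its bilinear interpolant, and $\widehat F$ is nonincreasing in $\lambda$. Hence $\widehat F\le w_N$ on $[0,N]\times[0,\infty)$, and $\mathsf C(\Omega,\Lambda)\le\mathsf C_N$.

For the other direction, note that the extended $w_N$ is biconvex on this strip. The number $w_N(\mu,\lambda+1/N)$ is an average of values at grid points $(\mu',\lambda')$ with $|\mu'-\mu|\le1/N$ and $\lambda'\ge\min(\lambda,l_{\max})$. It is therefore at most $F(\mu,\lambda)+\phi_{\max}/N$. Put
$$
w(\mu,\lambda)=\Big[w_N\Big(\mu,\lambda+\frac1N\Big)-\frac{\phi_{\max}+\mu L}{N}\Big]^+,\qquad 0\le\mu\le N.
$$
This function is biconvex, lies between $0$ and $F$, and vanishes at $\mu=N$. Its extension by zero to $\mu>N$ is still biconvex, so $w\le\widehat F$. With (5), this gives
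$$
w_N(\mu,\Lambda)\le\widehat F(\mu,\Lambda)+\frac1N\Big(\frac L\Lambda+\phi_{\max}+\mu L\Big).
$$
Since $0\le\widehat F\le L$, the infimum defining $\mathsf C(\Omega,\Lambda)$ may be restricted to $\mu\le L/\Omega\le N$. The bound follows from Theorem 3. ∎

## A.5 Proof of Corollary 5

By (2) and (3), $\mathsf C\le\mathsf R_{\rm up}$.

**Part 1.** Let $\Lambda\ge l_{\max}$. Then $F(\mu,\lambda)\ge F(\mu,\Lambda)\ge\mathsf R_{\rm up}(\Omega,\Lambda)-\mu\Omega$ for all $(\mu,\lambda)$. The last expression is biconvex in $(\mu,\lambda)$, so it also lies below $\widehat F$. Hence $\mathsf C(\Omega,\Lambda)\ge\mathsf R_{\rm up}(\Omega,\Lambda)$.

**Part 2.** The function $\check F$ is convex in $\mu$, and $\check F\le F$ by (2). Suppose it is also convex in $\lambda$. For $0<\delta<\Lambda$, the function $(\mu,\lambda)\mapsto\check F(\mu+\delta,\lambda+\delta)$ is then a biconvex minorant of $F$. Thus
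$$
\widehat F(\mu,\Lambda-\delta)+\mu\Omega\ge\check F(\mu+\delta,\Lambda)+\mu\Omega\ge\mathsf R_{\rm up}(\Omega,\Lambda)-\delta\Omega.
$$
Taking the infimum over $\mu$ and letting $\delta\to0$ gives $\mathsf C\ge\mathsf R_{\rm up}$.

Conversely, suppose $\mathsf C=\mathsf R_{\rm up}$ on $(0,\infty)^2$. Then $\check F\le\widehat F$ by (3). Fix $\mu,\lambda>0$, and let $-\omega_0\le0$ be a subgradient of $\widehat F(\cdot,\lambda)$ at $\mu$. For $\omega>\omega_0$,
$$
\mathsf C(\omega,\lambda)\ge\mathsf C(\omega_0,\lambda)=\widehat F(\mu,\lambda)+\mu\omega_0.
$$
Letting $\omega\downarrow\omega_0$ gives $\check F\ge\widehat F$. So $\check F=\widehat F$ on $(0,\infty)^2$, and this function is convex in $\lambda$.

**Part 3.** Here $I(p,q)=\sum_sq(s)I(X;Y|S=s)$, and the laws of the inputs $U(s)$ can be chosen separately. Hence
$$
G(q,\mu)=\sum_sq(s)G_s(\mu),\qquad G_s(\mu)=\max_{\omega\ge0}[K_s(\omega)-\mu\omega].
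$$
It follows that $F(\mu,j)=\min_{l(s)\le j}G_s(\mu)$ for $j=0,1$, and that $F(\mu,\cdot)$ is affine on $[0,1]$.

Let $E_j$ be the largest convex minorant of $F(\cdot,j)$. Since $\inf_\mu[F(\mu,j)+\mu\omega]=\underline K_j(\omega)$, convex conjugation gives
$$
E_j(\mu)=\max_{0\le\omega\le\phi_{\max}}[\underline K_j(\omega)-\mu\omega].
$$
For $0\le\lambda\le1$, biconvexity gives $\widehat F(\mu,\lambda)\le(1-\lambda)E_0(\mu)+\lambda E_1(\mu)$. Since $E_1\le E_0$, the right side, continued by $E_1(\mu)$ for $\lambda>1$, is a biconvex minorant of $F$. So equality holds. Substitute this in (3) and apply the minimax theorem to $(\omega_0,\omega_1)$ and $\mu$. ∎

## A.6 Analysis of Example 1

We have $I(X;Y|S=s)\le\mathbb E[r(A,s)\mid S=s]$, with equality when $B$ is uniform and independent of $A$ in that state. Thus, for $0\le\omega\le1$,
$$
K_0(\omega)=1+\omega,\qquad K_1(\omega)=1,\qquad K_2(\omega)=2\omega.
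$$

By part 3 of Corollary 5,
$$
\mathbb C^\star_{\Omega,\Lambda}=\max_{\omega_0+\omega_1\le5/4}\tfrac12\big[1+\min(\omega_0,1)+\min(2\omega_1,1)\big]=\tfrac{11}{8},
$$
attained at $(\omega_0,\omega_1)=(\frac34,\frac12)$.

For $\mathsf R_{\rm up}$, fix $q$ with $q(0)\ge\frac12$. The best allocation spends the budget first in state 2 and then in state 0. It gives the rate $1+\min\big(q(0)+q(2),\frac58\big)$. The minimum over $q$ is $\frac32$, attained at $q=(\frac12,\frac12,0)$.

For $\mathsf R_{\rm low}$, the constraint for $q'=(1,0,0)$ forces $\Pr(A=1|S=0)\le\frac58$. At $q=(\frac12,\frac12,0)$, the rate is then at most $\frac12\cdot\frac{13}8+\frac12=\frac{21}{16}$. Conversely, take $\Pr(A=1)=\frac58$ in every state. This choice is feasible, and it gives $\frac{13}8q(0)+q(1)+\frac54q(2)\ge\frac{21}{16}$ whenever $q(0)\ge\frac12$. ∎

# Appendix B. Finite-Letter Formulas: Proofs

## B.1 Analysis of Example 2

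**The Lagrangian.** The output reveals whether $S=0$. Given $S=0$, the channel is an erasure channel for the bit $A$ of $U(0)$. Given $S\ne0$, it is a binary symmetric channel for the bit $B$ of $U(1)$, with crossover probability $l(q)/(1-q(0))$. The two bits can be chosen separately, and the second costs nothing. Therefore
$$
G(q,\mu)=q(0)\,\psi(\mu)+(1-q(0))\Big[1-h\Big(\frac{l(q)}{1-q(0)}\Big)\Big],\qquad \psi(\mu)=\max_{0\le t\le1}[\beta h(t)-\mu t], \tag{12}
$$
where the second term is zero if $q(0)=1$. In particular, $F\le1$, $F(\mu,0)\le\psi(\mu)$, and $F(\mu,\lambda)\le1-h(\lambda)$ for $\lambda\le\frac12$.

**A family of tangent functions.** Let $\mu_t=\beta h'(t)=\beta\log\frac{1-t}t$. As $t$ runs from $0$ to $\frac12$, $\mu_t$ decreases from $\infty$ to $0$, and $\lambda_t$ decreases from $\frac12$ to $1-2^{\beta-1}>0$. Define
$$
Q_t(\mu,\lambda)=\beta h(t)-t\mu+\lambda\log\frac{\lambda_t}{1-\lambda_t}+D_\beta(t)\,\mu\lambda.
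$$
This function is affine in each of $\mu$ and $\lambda$, it is continuous in $t$, and $Q_0=0$.

For $t>0$, the line $Q_t(\cdot,0)$ is tangent to $\psi$ at $\mu_t$. Since $\beta h(t)=1+\log(1-\lambda_t)$, the line $Q_t(0,\cdot)$ is tangent to $1-h$ at $\lambda_t$. Differentiating the same identity gives $\frac{d}{dt}\log\frac{\lambda_t}{1-\lambda_t}=-\mu_t/\lambda_t$. Hence
$$
\frac{\partial}{\partial t}Q_t(\mu,\lambda)=(\mu_t-\mu)\Big(1-\frac{\lambda}{\lambda_t}\Big). \tag{13}
$$

For $t,\Lambda,\Omega$ as in (4), the expression $Q_t(\mu,\Lambda)+\mu\Omega$ does not depend on $\mu$, and it equals the claimed capacity. By Theorem 3, it suffices to show that
$$
\widehat F(\mu,\Lambda)\ge Q_t(\mu,\Lambda)\ \text{ for all }\mu\ge0,\quad\text{with equality at }\mu=\mu_t. \tag{14}
$$

**Lower bound.** For $\mu\ge0$ and $0\le\lambda\le\frac12$, let $\sigma(\mu)$ solve $\mu_\sigma=\mu$, and let $\tau(\lambda)=\max\{r\in[0,\frac12]:\lambda_r\ge\lambda\}$. By (13), $Q_r(\mu,\lambda)$ is nondecreasing in $r$ up to $\min(\sigma,\tau)$, and nonincreasing between $\min(\sigma,\tau)$ and $\max(\sigma,\tau)$. We may therefore define
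$$
w(\mu,\lambda)=\max_{0\le r\le\tau(\lambda)}Q_r(\mu,\lambda)=\max_{0\le r\le\sigma(\mu)}Q_r(\mu,\lambda).
$$
The first expression is convex in $\mu$, and the second is convex in $\lambda$. Also, $w\ge Q_0=0$ and $w(\mu,\frac12)=0$. Extended by zero to $\lambda>\frac12$, the function $w$ is thus biconvex and nonincreasing in $\lambda$.

Tangency gives $w(\mu,0)=\psi(\mu)$. For $r\le\tau(\lambda)$ we have $\lambda D_\beta(r)\le r$, so
$$
Q_r(\mu,\lambda)\le Q_r(0,\lambda)\le1-h(\lambda).
$$
Hence $w(\mu,\lambda)\le1-h(\lambda)$ for $\lambda\le\frac12$. By (12) and convexity in $\lambda$, every $q$ with $l(q)\le\lambda$ satisfies
$$
G(q,\mu)\ge w(\mu,l(q))\ge w(\mu,\lambda).
$$
Thus $w\le F$, and so $w\le\widehat F$. Since $t\le\tau(\Lambda)$, this proves the inequality in (14).

**Upper bound.** For $0<s<\frac12$, put $e(s)=\widehat F(\mu_s,\lambda_s)-Q_s(\mu_s,\lambda_s)$. We have $\widehat F(\mu_s,0)\le\psi(\mu_s)=Q_s(\mu_s,0)$, so convexity in $\lambda$ gives
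$$
\widehat F(\mu_s,\lambda)\le Q_s(\mu_s,\lambda)+\frac{\lambda}{\lambda_s}\,e(s),\qquad0\le\lambda\le\lambda_s. \tag{15}
$$

Let $0<s<t<\frac12$. We have $\widehat F(0,\lambda_t)\le1-h(\lambda_t)=Q_t(0,\lambda_t)$. Convexity in $\mu$, followed by (15), gives
$$
e(t)\le\frac{\mu_t}{\mu_s}\big[\widehat F(\mu_s,\lambda_t)-Q_t(\mu_s,\lambda_t)\big]
\le\frac{\mu_t}{\mu_s}\Big[\frac{\lambda_t}{\lambda_s}e(s)+Q_s(\mu_s,\lambda_t)-Q_t(\mu_s,\lambda_t)\Big].
$$
By (13),
$$
Q_s(\mu_s,\lambda_t)-Q_t(\mu_s,\lambda_t)=\int_s^t(\mu_s-\mu_r)\Big(1-\frac{\lambda_t}{\lambda_r}\Big)dr\le(t-s)(\mu_s-\mu_t).
$$
Therefore
$$
\frac{e(t)}{\mu_t\lambda_t}\le\frac{e(s)}{\mu_s\lambda_s}+O\big((t-s)^2\big),
$$
uniformly on compact subintervals of $(0,\frac12)$. Summing over partitions whose mesh tends to zero shows that $e(t)/(\mu_t\lambda_t)$ is nonincreasing in $t$.

Now $e(s)\le1$, because $\widehat F\le1$ and $Q_s(\mu_s,\lambda_s)=w(\mu_s,\lambda_s)\ge0$. Also, $\mu_s\lambda_s\to\infty$ as $s\to0$. It follows that $e(t)\le0$. Applying (15) with $s=t$ and $\lambda=\Lambda$ gives the equality in (14). This proves (4). ∎

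## B.2 Proof of Theorem 7

Example 2 has four inputs, three states and five outputs. It embeds in larger alphabets by duplicating an input, duplicating state 2 and adding unused outputs. None of these operations changes $F$.

Suppose that the capacity has a finite-letter formula on the given alphabets. The transition probabilities in Example 2 are affine in $\beta$. Hence the capacity of that example is a definable function of $(\beta,\Omega,\Lambda)$.

**The integral is definable.** Fix $0<\beta<1$ and $0<t<\frac12$, and set $\Lambda=\lambda_t/2$. With $\Lambda$ held fixed, replace $t$ in (4) by a nearby parameter $r$. The input budget and the capacity then have the positive derivatives $1-\Lambda/\lambda_r$ and $\mu_r(1-\Lambda/\lambda_r)$, respectively. So the capacity, which is nondecreasing in $\Omega$, is strictly increasing near $t-\Lambda D_\beta(t)$.

Consequently, $t-\Lambda D_\beta(t)$ is the unique $\Omega>0$ satisfying
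$$
\mathbb C^\star_{\Omega,\Lambda}=\beta h(t)+\Lambda\log\frac{\lambda_t}{1-\lambda_t}.
$$
Both $\Lambda$ and the right side are definable functions of $(\beta,t)$. Hence so is $D_\beta(t)$.

**A scaling limit.** For small $\varepsilon>0$, take $\beta=1-2\varepsilon^2/\ln2$. Uniformly in $0\le v\le1$,
$$
h\big(\tfrac12-\varepsilon v\big)=1-\frac{2\varepsilon^2v^2}{\ln2}+O(\varepsilon^4),
\qquad
\lambda_{1/2-\varepsilon v}=2\varepsilon^2(1+v^2)+O(\varepsilon^4).
$$
For $0<x<1$, it follows that
$$
\lim_{\varepsilon\downarrow0}\,2\varepsilon\Big[D_\beta\big(\tfrac12-\varepsilon x\big)-D_\beta\big(\tfrac12-\varepsilon\big)\Big]=\int_x^1\frac{dv}{1+v^2}=\frac\pi4-\arctan x.
$$
The left side is a definable function of $x$. Thus $\arctan$ is definable on $(0,1)$, its inverse $\tan$ is definable on $(0,\pi/4)$, and so is $\sin=\tan/\sqrt{1+\tan^2}$ on that interval. This contradicts Theorem 6. ∎
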